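# A Direct Proof of the Particle Belief Approximation Guarantee for POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Online planners for partially observable Markov decision processes (POMDPs) often replace the belief by $C$ weighted particles. Lim, Becker, Kochenderfer, Tomlin, and Sunberg (2023) showed that the optimal $Q$-values of the resulting particle belief MDP (PB-MDP) are close to those of the POMDP with high probability. Their proof compares both problems with an auxiliary tree search algorithm. We give a short, self-contained proof that subtracts the two Bellman equations and applies Jensen's inequality in one backward induction. It needs no auxiliary algorithm and no concentration theorem for self-normalized estimators. The bound also improves: at horizon $D$, the factor $C^D$ disappears from the failure probability, and the required particle count is linear in the likelihood ratio bound rather than quadratic. An example shows that linear dependence is necessary.

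## 1. Introduction

An agent with noisy sensors must plan over beliefs, and in continuous spaces these can rarely be computed exactly. A common remedy is to treat a collection of weighted particles as the state of an ordinary MDP and give that MDP to a sampling-based planner (Sunberg & Kochenderfer, 2018).

The main theorem of Lim et al. (2023, Theorem 3) justifies this practice. It says that, for any $\epsilon,\delta>0$ and enough particles, the optimal $Q$-values at a realizable belief and at its sampled particle belief differ by at most $\epsilon$, for all actions, with probability at least $1-\delta$.

The original proof is indirect. It derives a concentration inequality for self-normalized importance sampling and introduces an algorithm, Sparse Sampling-$\omega$. Two inductions then show that this algorithm approximates both problems, and a union bound covers every node of its search tree.

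The obstacle to a direct comparison is that the PB-MDP generates observations from its own particles, whereas importance sampling bounds concern a history fixed in advance. We remove this obstacle by multiplying the particle Bellman equation by the total particle weight. The next observation can then be drawn from its *true* distribution, independently of the particles. Every error introduced at that step is the deviation of a plain i.i.d. average from its mean.

Section 2 fixes notation and discusses earlier work, and Section 3 recalls the PB-MDP. Section 4 proves a one-step comparison and a moment bound. Section 5 deduces the main theorem from these two lemmas and gives its consequences for planning. Section 6 gives a lower bound on the particle count.

## 2. Background and Related Work

### 2.1 POMDPs

Consider a POMDP $\mathbf P=(S,A,O,\mathcal T,\mathcal Z,R,\gamma)$ with initial belief $b_0$ and horizon $D$. Here $\mathcal T$ is a transition kernel, and $\mathcal Z(o\mid a,s')$ is a jointly measurable observation density with respect to a $\sigma$-finite measure $do$. The spaces $S$ and $O$ may be continuous or discrete. Write

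$$
\mu[f]=\int f\,d\mu,\qquad R_a=R(\cdot,a),\qquad z_{a,o}(s)=\int \mathcal Z(o\mid a,s')\,\mathcal T(ds'\mid s,a).
$$

After action $a$ at belief $b$, the observation has density $b[z_{a,o}]$, and the updated belief is denoted by $bao$. The optimal values satisfy $V_D=0$, $V_d=\max_a Q_d(\cdot,a)$, and

$$
Q_d(b,a)=b[R_a]+\gamma\int b[z_{a,o}]\,V_{d+1}(bao)\,do. \tag{1}
$$

### 2.2 Importance Sampling

Fix a history $h=(a_0,o_1,\dots,a_{d-1},o_d)$ of depth $d$. Draw $s_0\sim b_0$ and $s_n\sim\mathcal T(\cdot\mid s_{n-1},a_{n-1})$, ignoring the observations, and put

$$
\ell_h=\prod_{n=1}^d\mathcal Z(o_n\mid a_{n-1},s_n),\qquad L_h=\mathbb E\,\ell_h .
$$

Call $h$ *realizable* if $0<L_h<\infty$. By Bayes' rule, its belief $b_h$ satisfies

$$
b_h[f]=\frac{\mathbb E[\ell_h f(s_d)]}{L_h},\qquad b_h[z_{a,o}]=\frac{L_{hao}}{L_h}. \tag{2}
$$

### 2.3 Earlier Analyses of Particle-based Planning

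Lim et al. (2023) build on sparse sampling (Kearns, Mansour, & Ng, 2002) and its weighted version for POMDPs (Lim, Tomlin, & Sunberg, 2020). Lev-Yehudi, Barenboim, and Indelman (2024) extend the result to general policies, keeping the intermediary algorithm. Caduri Kalif and Indelman (2026) use the theorem as an input to robust planning.

Two recent works compare exact and particle problems directly.

- Pariente and Indelman (2026, Theorem 5.2) state a bound for a fixed policy with risk-averse costs. They drive both beliefs along a common trajectory and use a weighted Dvoretzky–Kiefer–Wolfowitz inequality. They also describe a variant that separates cost error from the mismatch of observation laws. Here we compare optimal values, for which the particle policy may depend on the sampled particles themselves.
- Bayraktar, Ekren, He, and Zhang (2026), following Bouchard and Tan (2025), bound the gap in optimal values for smooth controlled diffusions on a torus. They couple the unnormalized filter and the particles under a reference law for the observations. This is the closest idea to ours, although their model differs and their proof uses Itô calculus and Sobolev estimates.

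Our individual tools are classical. Trading a random normalization for an error in the total weight is standard in particle filtering (Crisan & Doucet, 2002). Splitting a value error into reward, transition, and continuation errors is the idea behind the simulation lemma (Kearns & Singh, 2002). The exponential moment method, including its use for a finite maximum, is treated by Boucheron, Lugosi, and Massart (2013). The contribution here is to combine them into a short proof for the PB-MDP. No result from these works is assumed.

## 3. Particle Belief MDPs

**Definition 1 (Particle Belief MDP; Lim et al., 2023).** A state of the PB-MDP $\mathbf M_{\mathbf P}$ is a collection $\bar b=\{(s^i,w^i)\}_{i=1}^C$ of states with nonnegative weights. Write $\bar b[f]=\sum_i w^if(s^i)/\sum_i w^i$. Action $a$ earns $\bar b[R_a]$ and produces an observation $o$ with density $\bar b[z_{a,o}]$. Independently of $o$ and of one another, the particles move to $\tilde s^i\sim\mathcal T(\cdot\mid s^i,a)$. The next state is

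$$
\bar bao=\{(\tilde s^i,\;w^i\mathcal Z(o\mid a,\tilde s^i))\}_{i=1}^C .
$$

The optimal values of $\mathbf M_{\mathbf P}$ satisfy $\bar V_D=0$, $\bar V_d=\max_a\bar Q_d(\cdot,a)$, and

$$
\bar Q_d(\bar b,a)=\bar b[R_a]+\gamma\int \bar b[z_{a,o}]\;\mathbb E\big[\bar V_{d+1}(\bar bao)\,\big|\,\bar b\big]\,do, \tag{3}
$$

where the expectation is over the particle moves. If all weights vanish, we set $\bar Q_d=0$. Any other values bounded by $V_{\max}$, defined below, would serve equally well. In the notation of Lim et al., $Q_d=Q^*_{\mathbf P,d}$ and $\bar Q_d=Q^*_{\mathbf M_{\mathbf P},d}$.

The *sampled particle belief* $\bar b_h$ starts from $C$ independent draws from $b_0$, each of weight $1/C$, and is updated with the actions and observations of the fixed history $h$. Thus $\bar b_{hao}=\bar b_hao$, and the pairs $(s^i,Cw^i)$ of $\bar b_h$ are independent copies of $(s_d,\ell_h)$.

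## 4. Comparing the Bellman Equations

### 4.1 Assumptions and Notation

We use the following subset of the assumptions of Lim et al. (2023).

1. The action space $A$ and the horizon $D$ are finite, and $0\le\gamma<1$.
2. For every realizable $h$ of depth less than $D$, we have $\ell_h/L_h\le K$ almost surely. The constant $K\ge1$ is their Rényi divergence bound $d_\infty^{\max}$.
3. Rewards satisfy $|R|\le R_{\max}$ for some $R_{\max}>0$. All values in both problems are therefore bounded in absolute value by $V_{\max}=R_{\max}/(1-\gamma)$.

For realizable $h$, divide the weights of $\bar b_h$ by the true likelihood instead of by their sum:

$$
\hat b_h[f]=\frac1{L_h}\sum_{i=1}^C w^if(s^i).
$$

By (2), this is an average of $C$ i.i.d. variables with mean $b_h[f]$. At depth $d<D$, define the sampling error and the value error by

$$
e_h(f)=\big|\hat b_h[f]-b_h[f]\big|,\qquad 
\Delta_h=\max_a\big|\bar Q_d(\bar b_h,a)-Q_d(b_h,a)\big| .
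$$

At depth $D$, set both to zero.

### 4.2 One-Step Error

**Lemma 1 (One-Step Comparison).** *Suppose Assumptions 1 and 3 hold. Fix a realizable $h$ of depth $d<D$ and an action $a$. Draw $o$ with density $p(o)=b_h[z_{a,o}]$, independently of the particles and their moves, and let $h'=hao$. Then, almost surely,*

$$
\big|\bar Q_d(\bar b_h,a)-Q_d(b_h,a)\big|
\le \mathbb E\Big[\,e_h(R_a)+V_{\max}e_h(1)+\gamma V_{\max}e_{h'}(1)+\gamma\Delta_{h'}\;\Big|\;\bar b_h\Big]. \tag{4}
$$

*Proof.* Call the two $Q$-values $\bar Q$ and $Q$. For each fixed $o$, put

$$
\hat p(o)=\hat b_h[z_{a,o}],\qquad U(o)=\mathbb E\big[\bar V_{d+1}(\bar b_{hao})\,\big|\,\bar b_h\big].
$$

Multiplying (3) by $\hat b_h[1]$ clears the random denominator:

$$
\hat b_h[1]\,\bar Q=\hat b_h[R_a]+\gamma\int\hat p(o)\,U(o)\,do .
$$

If all weights vanish, this reads $0=0$. Since $\mathbb E\,\hat p(o)=p(o)$, Tonelli's theorem gives $\int_{\{p=0\}}\hat p\,do=0$ almost surely. Also $p<\infty$ almost everywhere. We may therefore integrate only over those $o$ for which $hao$ is realizable. Subtracting (1) gives

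$$
\begin{aligned}
\bar Q-Q={}&\big(\hat b_h[R_a]-b_h[R_a]\big)+\big(1-\hat b_h[1]\big)\bar Q\\
&+\gamma\int\Big(\frac{\hat p(o)}{p(o)}-1\Big)U(o)\,p(o)\,do
+\gamma\int\big(U(o)-V_{d+1}(b_{hao})\big)\,p(o)\,do .
\end{aligned}
$$

We bound these four terms by the four terms of (4), in order. The first two bounds are immediate.

The third term vanishes if $d+1=D$, because then $U=0$. Otherwise, use $|U|\le V_{\max}$ and the identity

$$
\frac{\hat p(o)}{p(o)}=\frac{1}{L_{hao}}\sum_i w^i z_{a,o}(s^i)=\mathbb E\big[\hat b_{hao}[1]\,\big|\,\bar b_h\big],
$$

which follows from (2) and the weight update. It gives $|\hat p(o)/p(o)-1|\le\mathbb E[e_{hao}(1)\mid\bar b_h]$.

For the fourth term, two maxima over actions differ by at most the largest difference of their entries. Hence $|U(o)-V_{d+1}(b_{hao})|\le\mathbb E[\Delta_{hao}\mid\bar b_h]$. ∎

### 4.3 Sampling Error

**Lemma 2 (Exponential Moment Bound).** *Suppose Assumption 2 holds. For realizable $h$, $|f|\le1$, and $0\le t\le 1/K$,*

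$$
\mathbb E\exp\big(tC\,e_h(f)\big)\le 2\exp(CKt^2).
$$

*Proof.* Depth $D$ is trivial. Otherwise, $\hat b_h[f]$ is the average of $C$ independent copies of $Y=\ell_hf(s_d)/L_h$. We have $|Y|\le K$ and $\mathbb EY^2\le K\,\mathbb E|Y|\le K$. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$,

$$
\mathbb E\exp(\pm tY)\le 1\pm t\,\mathbb EY+Kt^2\le\exp(\pm t\,\mathbb EY+Kt^2).
$$

Center $Y$, multiply over the $C$ copies, and add the bounds for the two signs. ∎

## 5. Particle Belief MDP Approximation Guarantees

### 5.1 $Q$-Value Approximation

**Theorem 1 (Particle Belief $Q$-Value Approximation).** *Suppose Assumptions 1–3 hold. For every realizable $h$ of depth $d<D$, every $C\ge1$, and every $\epsilon>0$,*

$$
\mathbb P\Big(\max_a\big|\bar Q_d(\bar b_h,a)-Q_d(b_h,a)\big|>\epsilon\Big)
\le 2|A|^{D-d}\exp\Big(-\frac{C(1-\gamma)^2\epsilon^2}{16KV_{\max}^2}\Big). \tag{5}
$$

*In particular, this probability is at most $\delta$ whenever*

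$$
C\ge\frac{16KV_{\max}^2}{(1-\gamma)^2\epsilon^2}\Big(D\log|A|+\log\frac2\delta\Big). \tag{6}
$$

*Proof.* Let $M=2V_{\max}/(1-\gamma)$. Since $\Delta_h\le M$, we may assume $\epsilon\le M$. Put

$$
t=\frac{\epsilon}{2KM}\le\frac1K,\qquad \Phi(x)=\exp(tCx),\qquad B=2\exp(CKt^2).
$$

We show by backward induction on $d$ that every realizable $h$ of depth $d$ satisfies

$$
\mathbb E\,\Phi(\Delta_h/M)\le|A|^{D-d}B. \tag{7}
$$

At depth $D$, the left side is $1$.

Let $d<D$, fix $a$, and divide (4) by $M$. The expression inside the expectation becomes a convex combination of

$$
e_h(R_a/R_{\max}),\qquad e_h(1),\qquad e_{h'}(1),\qquad \Delta_{h'}/M .
$$

Indeed, the first three coefficients sum to $(R_{\max}+V_{\max}+\gamma V_{\max})/M=1-\gamma$, and the last is $\gamma$.

Because $o$ is independent of the particles, Lemma 2 and the induction hypothesis apply to $h'$ conditionally on $o$. Jensen's inequality therefore gives

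$$
\mathbb E\,\Phi\Big(\frac{|\bar Q_d(\bar b_h,a)-Q_d(b_h,a)|}{M}\Big)\le(1-\gamma)B+\gamma|A|^{D-d-1}B\le|A|^{D-d-1}B .
$$

A maximum of nonnegative numbers is at most their sum, so summing over $a$ proves (7).

By Markov's inequality,

$$
\mathbb P(\Delta_h>\epsilon)\le2|A|^{D-d}\exp\Big(CKt^2-\frac{tC\epsilon}{M}\Big)=2|A|^{D-d}\exp\Big(-\frac{C\epsilon^2}{4KM^2}\Big),
$$

which is (5). ∎

This proves Theorem 3 of Lim et al. (2023) and improves its rate. At accuracy $\epsilon=2\lambda/(1-\gamma)$, their Lemma 2 gives the failure probability

$$
6|A|(4|A|C)^D\exp(-C\tilde t^{\,2}),\qquad\text{where } 0<\tilde t\le\frac{\lambda}{4KV_{\max}}-\frac1{\sqrt C}.
$$

At the same accuracy, (5) is at most $2|A|^D\exp\big(-C\lambda^2/(4KV_{\max}^2)\big)$. Both the prefactor and the exponential are smaller.

**Remark (Convergence Without the Rényi Bound).** For a fixed history, Assumption 2 is needed only for the rate. Without it, for $|f|\le1$, we still have $\mathbb E\,e_h(f)\le2$, and $\mathbb E\,e_h(f)\to0$ as $C\to\infty$ by the $L^1$ law of large numbers. Take expectations in (4) and sum over $a$. Backward induction, with dominated convergence in $o$, gives $\mathbb E\Delta_h\to0$ for every realizable $h$.

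### 5.2 Planning Optimality

Call a planner *$(\epsilon_{\mathcal A},\delta_{\mathcal A})$-accurate* if, given any particle belief $\bar b$ and depth $d$, it estimates all the values $\bar Q_d(\bar b,a)$ within $\epsilon_{\mathcal A}$ with probability at least $1-\delta_{\mathcal A}$.

**Corollary 1 (Transfer of Planner Accuracy).** *Under Assumptions 1–3 and (6), such a planner run at $\bar b_h$ estimates all the values $Q_d(b_h,a)$ within $\epsilon+\epsilon_{\mathcal A}$ with probability at least $1-\delta-\delta_{\mathcal A}$.*

*Proof.* Add the two errors and the two failure probabilities. ∎

An agent that tracks $b_h$ exactly may instead draw $C$ fresh particles from it. If Assumption 2 holds with $b_h$ as the initial belief, Theorem 1 applies unchanged. This is the case treated by the original proof, which takes the given belief as the root. The next result shows that a single $C$ serves every $b_h$ even when Assumption 2 is imposed only at $b_0$.

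**Theorem 2 (Freshly Sampled Particles).** *Suppose Assumptions 1–3 hold. Let $h$ be realizable of depth $d<D$, and let $\bar b$ consist of $C$ independent, equally weighted draws from $b_h$. Then*

$$
\mathbb E\max_a\big|\bar Q_d(\bar b,a)-Q_d(b_h,a)\big|\le\eta_C:=\frac{2V_{\max}|A|^D}{1-\gamma}\sqrt{\frac KC}.
$$

*In particular, the error exceeds $\epsilon$ with probability at most $\eta_C/\epsilon$.*

**Theorem 3 (Closed-Loop Policy Convergence).** *Suppose Assumptions 1–3 hold. At each step, let the policy $\pi$ draw $C$ fresh particles from the exact belief, run an $(\epsilon_{\mathcal A},\delta_{\mathcal A})$-accurate planner, and act greedily on its estimates. Then its expected return satisfies*

$$
V_0(b_0)-V^\pi(b_0)\le\frac{2\,(\eta_C+\epsilon_{\mathcal A}+V_{\max}\delta_{\mathcal A})}{1-\gamma}.
$$

Enough particles and a sufficiently accurate planner make this bound arbitrarily small, which recovers Theorem 4 of Lim et al. (2023). The two proofs are in Appendices A and B.

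## 6. A Lower Bound on the Particle Count

The product $K\log|A|$ in (6) cannot be reduced in general. As in the example of Bayraktar et al. (2026, Proposition 3.1), the particle planner profits from sampling noise in a problem whose true value is zero.

**Proposition 1 (Necessary Particle Count).** *For all integers $K,m\ge1$, there is a POMDP satisfying Assumptions 1–3, with $D=2$, $\gamma=1/2$, $R_{\max}=1$, and $|A|=2^{m+1}$, whose root error exceeds $1/12$ with probability at least $1/18$ whenever $C\le Km/2$.*

*Proof.* The state $(k,x)$ is uniform on $\{1,\dots,K\}\times\{-1,1\}^A$ and never changes. The observation is the label $k$, and action $a$ earns $x_a$. The likelihood ratios are at most $K$. Observations reveal nothing about $x$, so $Q_0(b_0,a)=0$.

Consider the particles that share the label of particle $i$, and let $G_i$ be the largest coordinate of the average of their sign vectors. By (3), the root value is

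$$
\bar Q_0(\bar b,a)=\frac1C\sum_{i=1}^C\Big(x^i_a+\frac{G_i}2\Big).
$$

Let $N$ be the number of particles with the label of particle 1. By Markov's inequality, $\mathbb P(N-1\ge m)\le C/(Km)\le1/2$.

We always have $\mathbb E[G_1\mid N]\ge0$. If $N\le m$, the conditional probability that no coordinate equals $1$ on all $N$ particles is $(1-2^{-N})^{|A|}\le e^{-2}$. In that case $\mathbb E[G_1\mid N]\ge1-2e^{-2}>2/3$.

It follows that $\mathbb E\,\bar Q_0(\bar b,a)=\mathbb EG_1/2\ge1/6$. Since $\bar Q_0\le3/2$, we get $\mathbb P(\bar Q_0(\bar b,a)>1/12)\ge1/18$. ∎

For continuous spaces, replace each state and observation by a unit interval on which it is redrawn uniformly. The values do not change.

The example also explains why Section 5.1 compares with Lemma 2 of Lim et al. rather than with the closed-form particle count in their auxiliary Theorem 2. With $\lambda=1/48$ and $\delta=1/20$, that count is $O(K^2+m)$, and it would make the root error at most $1/12$ with probability at least $19/20$. Taking $m=K^2$ and $K$ large contradicts Proposition 1.

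The discrepancy arises in their Appendix D, where the minimum defining $\tilde t$ is replaced by a maximum. The statement of their main theorem does not involve this formula, and (6) supplies a valid count for it.

## 7. Conclusion

The particle belief approximation theorem follows from a one-step comparison of Bellman equations and one induction on exponential moments. Clearing the random normalization lets observations be averaged under their true law, so only i.i.d. averages need to be controlled. The resulting particle count has the optimal joint dependence on $K$ and $|A|$. We have not determined the optimal dependence on the horizon or the discount factor. Filters with resampling, whose particles are dependent, would need a further argument.

## Appendix A. Proof of Theorem 2: Freshly Sampled Particles

Restart the POMDP at $b_h$ with horizon $D-d$. Lemma 1 does not use Assumption 2, so it applies to the restarted problem. Let $g$ be a realizable history of that problem, of length $n<D-d$, with errors $e_g$ and $\Delta_g$. Its likelihood is $p(g)=L_{hg}/L_h$.

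Run the chain of Section 2.2 from $b_0$ along $hg$, and let $\ell_g$ be the product of its last $n$ observation densities, so that $\ell_{hg}=\ell_h\ell_g$. After reweighting by $\ell_h/L_h$, the part of this chain from time $d$ onward has the law of a restarted particle. By Assumption 2, the second moment of that particle's likelihood ratio is

$$
v(g)=\mathbb E\Big[\frac{\ell_h}{L_h}\Big(\frac{\ell_g}{p(g)}\Big)^2\Big]
=\mathbb E\Big[\frac{\ell_{hg}}{L_{hg}}\cdot\frac{\ell_g}{p(g)}\Big]\le\frac{K\,\mathbb E\,\ell_g}{p(g)} .
$$

Fix the actions of $g$, and let $dg$ denote integration over its observations. Since $\int\ell_g\,dg\le1$, we have $\int v(g)\,p(g)\,dg\le K$. For $|f|\le1$, the variance of an i.i.d. average gives $\mathbb E\,e_g(f)^2\le v(g)/C$. By Cauchy–Schwarz,

$$
\int\mathbb E\,e_g(f)\;p(g)\,dg\le\sqrt{K/C}.
$$

This also holds at length $D-d$, where $e_g=0$.

Let $x_n$ be the maximum of $\int\mathbb E\Delta_g\,p(g)\,dg$ over action sequences of length $n$. Take expectations in (4), sum over $a$, and integrate against $p(g)$. Since $R_{\max}+V_{\max}+\gamma V_{\max}=2V_{\max}$,

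$$
x_n\le|A|\Big(2V_{\max}\sqrt{K/C}+\gamma\,x_{n+1}\Big),\qquad x_{D-d}=0 .
$$

Hence $x_0\le\eta_C$. The probability bound follows from Markov's inequality. ∎

## Appendix B. Proof of Theorem 3: Closed-Loop Policy Convergence

We use the standard argument for greedy policies (Singh & Yee, 1994). Let $b_d$ and $a_d$ be the belief and action at step $d$, and let $\Delta$ be the particle error of Theorem 2 at that step.

If the planner succeeds, greediness gives $V_d(b_d)-Q_d(b_d,a_d)\le2(\Delta+\epsilon_{\mathcal A})$. Otherwise this gap is at most $2V_{\max}$. Conditioning on the history and applying Theorem 2 yields

$$
\mathbb E\big[V_d(b_d)-Q_d(b_d,a_d)\big]\le2(\eta_C+\epsilon_{\mathcal A}+V_{\max}\delta_{\mathcal A}).
$$

By (1), $\mathbb E\,Q_d(b_d,a_d)=\mathbb E\,b_d[R_{a_d}]+\gamma\,\mathbb E\,V_{d+1}(b_{d+1})$. The discounted gaps therefore telescope:

$$
V_0(b_0)-V^\pi(b_0)=\sum_{d=0}^{D-1}\gamma^d\,\mathbb E\big[V_d(b_d)-Q_d(b_d,a_d)\big].
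$$

Summing the geometric series completes the proof. ∎
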